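# Sharp Limits on Shortening Confidence Bands for Many Functional Parameters in Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous confidence bands of Belloni, Chernozhukov, Chetverikov and Wei for distribution regression fit a separate logistic regression at each threshold. We ask how much any other method can gain, in correctly specified models with bounded covariates and positive conditional densities. If the true distribution has proportional odds, the separate fits have efficiency at least $\pi/4$ for every design, dimension and threshold, and this constant is sharp. If conditional scales differ across covariate values by a factor of at most $\rho$, the worst-case variance ratio lies between $\rho/2$ and $\rho/2+3$. No smooth log-concave link has a better guarantee at $\rho=1$ than the logit, and the probit has none. We then bound the length of arbitrary bands for $\tilde p$ coefficient curves with sparsity $s=\tilde p^{\,\kappa+o(1)}$, $0\le\kappa\le1$. We assume a bounded index, at least polynomially many curves, $s^2\log\tilde p=o(n)$, and very sparse projections at the central model. No band that is valid near a proportional odds model is then asymptotically shorter, for every coefficient, than $(1+\sqrt\kappa)\sqrt\pi/4$ times their band. A band computed by convex programs shows that this constant cannot be increased.

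## 1. Introduction

Valid inference on many parameters of a high-dimensional model is by now well developed. Less is known about whether the resulting bands are longer than necessary, especially when each parameter is a function. We study this question for the leading application of Belloni, Chernozhukov, Chetverikov and Wei [1], the distribution regression model of [7, 8]:

$$
\mathrm P(Y\le u\mid D,X)=\Lambda(D'\theta_u+X'\beta_u),\qquad u\in\mathcal U=[0,1].\tag{1.1}
$$

Here $\Lambda$ is the logistic link, $D\in\mathbb R^{\tilde p}$ contains the covariates of interest, and $X\in\mathbb R^p$ contains the controls. Both dimensions may exceed the sample size $n$. The band of [1] is

$$
\check\theta_{uj}\pm \hat c_\alpha\hat\sigma_{uj}/\sqrt n,\qquad u\in\mathcal U,\ j\in[\tilde p],\tag{1.2}
$$

where $\check\theta_{uj}$ solves an orthogonal score equation for the binary response $Y_u=1\{Y\le u\}$.

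The variance $\sigma_{uj}^2$ is the information bound when only $Y_u$ is observed. Model (1.1), however, holds at a continuum of thresholds, and the other thresholds also carry information about $\theta_{uj}$. An observation with $\mathrm P(Y_u=1\mid D,X)$ near zero or one contributes almost nothing at $u$, yet may be very informative elsewhere. One might therefore expect the loss from fitting thresholds separately to be arbitrarily large.

Our first result says that, for the logistic link, the loss is controlled by heteroskedasticity alone. Let $\sigma_{uj}^{*2}$ be the information bound in the full model. Suppose the covariates are bounded and the true distribution has proportional odds, a fact not known to the statistician. Then

$$
\frac\pi4\,\sigma_{uj}^2\le\sigma_{uj}^{*2}\le\sigma_{uj}^2 ,\tag{1.3}
$$

and $\pi/4$ is best possible. When conditional scales may differ by a factor $\rho$, we determine the worst value of $\sigma^2_{uj}/\sigma^{*2}_{uj}$ up to an additive constant: it is $\rho/2+O(1)$. The bound (1.3) depends on the link. A comment in [1] notes that the validity results extend to the probit. We show that the probit loss is unbounded even in location models, and that no smooth log-concave link improves on $\pi/4$.

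Information bounds concern regular estimators, which are not the right benchmark when $\theta_u$ is sparse and $\tilde p$ is large. Our second result is therefore a lower bound for all bands. Under the conditions of Section 3, the length of (1.2) near a proportional odds model can be multiplied at best by

$$
\frac{1+\sqrt\kappa}{2}\cdot\frac{\sqrt\pi}{2},\qquad \kappa=\lim\frac{\log(s\wedge\tilde p)}{\log\tilde p},
$$

where $s$ is the sparsity. The first factor is the gain from sparsity and the second is the gain from pooling thresholds. The product runs from $0.443$ at $\kappa=0$ to $0.886$ at $\kappa=1$. Examples approach it arbitrarily closely.

The closest earlier work on pooling is that of Chen, Lin, Wang and Ying [6]. They derive efficient scores for linear quantile regression at several levels and show that pooling reduces variance. Our formula for the information is the analogous standard calculation, and our band uses their idea of pooling over a finite grid. Likelihood methods that fit all thresholds together with a finite basis appear in [10, 15]. We know of no earlier sharp, design-free bound on what pooling can gain in (1.1). In form, (1.3) resembles the Hodges–Lehmann bound for the Wilcoxon test [9].

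For high-dimensional regression, [4] gives minimax rates for the length of one interval and [11] gives efficiency bounds. The quantity $\sqrt{2\log\tilde p}+\sqrt{2\log s}$ that appears below is the exact recovery threshold for sparse normal means [3]. In that model, [14] bounds the width of one-sided, coordinatewise sparse confidence sets up to a factor of two. Our lower bound allows arbitrary intervals and requires neither Gaussian data nor independent coordinates. The weighting programs in our band follow [5, 12].

We write $V=(D',X')'$, $b_u=(\theta_u',\beta_u')'$ and $[k]=\{1,\dots,k\}$. A dot denotes a derivative in the threshold, $e_j$ is a coordinate vector, and $|\mathcal C|$ is the length of an interval $\mathcal C$. Conditions on $V$ hold almost surely, and conditions on $\dot b_u$ hold for almost every $u$.

## 2. Worst-Case Efficiency of Separate Fits

### 2.1. Information in the full model

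In this section we allow a general link, so that $\mathrm P(Y\le u\mid V)=F(V'b_u)$. We call $F$ *smooth log-concave* if its density $f$ is positive on $\mathbb R$ and $\log f$ is concave and twice continuously differentiable. The laws of $V$, of $Y$ given $(V,Y\le0)$, and of $Y$ given $(V,Y>1)$ are unrestricted.

**Assumption 2.1** (Regular model). The vector $V$ is bounded, $\mathrm E[VV']$ is nonsingular, $u\mapsto b_u$ is Lipschitz, and $V'\dot b_u$ is bounded below by a positive constant.

For an increasing path $z$ and a real function $g$ on $\mathcal U$, put $\psi_u=f(z_u)g_u$ and

$$
Q_z(g)=\frac{\psi_0^2}{F(z_0)}+\int_0^1\frac{\dot\psi_u^2}{f(z_u)\dot z_u}\,du+\frac{\psi_1^2}{1-F(z_1)}.\tag{2.1}
$$

If $h:\mathcal U\to\mathbb R^{\tilde p+p}$ is Lipschitz, then $b+\tau h$ defines a model for small $|\tau|$. Its Fisher information at $\tau=0$ is $I(h)=\mathrm E[Q_{V'b}(V'h)]$. Define

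$$
\sigma^*_{uj}=\sup\{h_{uj}:I(h)\le1\}.
$$

By the convolution theorem [16, Section 25.3], no regular estimator of $\theta_{uj}$ has asymptotic variance below $\sigma^{*2}_{uj}$.

The separate fit at $u$ has variance $\sigma_{uj}^2=(J_u^{-1})_{jj}$, where

$$
J_u=\mathrm E[\iota(V'b_u)VV'],\qquad \iota=\frac{f^2}{F(1-F)}.
$$

For $F=\Lambda$ this is the variance in [1]. The Cauchy–Schwarz inequality, applied on each side of $u$, gives

$$
Q_z(g)\ge\iota(z_u)g_u^2,\tag{2.2}
$$

so $\sigma^*_{uj}\le\sigma_{uj}$. Integration by parts gives

$$
Q_z(g)=\int_0^1 f(z)\Big\{\frac{\dot g^2}{\dot z}-(\log f)''(z)\,\dot z g^2\Big\}du
+\Big(\frac{f^2}{F}-f'\Big)(z_0)g_0^2+\Big(\frac{f^2}{1-F}+f'\Big)(z_1)g_1^2 .\tag{2.3}
$$

Every term is nonnegative, since $f$, $F$ and $1-F$ are log-concave. For the logit, $\iota=\Lambda'$ and $-(\log f)''=2\Lambda'$, and the two boundary coefficients are $\Lambda'\Lambda$ and $\Lambda'(1-\Lambda)$.

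**Definition 2.1** (Scale ratio). The model has *scale ratio at most $\rho$* if there is a nonrandom function $\mu_u>0$ such that $\mu_u\le V'\dot b_u\le\rho\mu_u$.

Ratio one means that $V'b_u=V'b_0+\int_0^u\mu_v\,dv$. This is a location model after a monotone transformation of $Y$, which for the logit is the proportional odds model. In a location-scale model with error law $F$, one can take $\rho$ to be the largest conditional scale divided by the smallest.

### 2.2. Formal results

Let

$$
\overline L(\rho)=\min\Big\{\frac{4\rho^2}{\pi},\ \frac\rho2+3\Big\},\qquad \underline L(\rho)=\max\Big\{\frac4\pi,\ \frac\rho2\Big\}.
$$

Both equal $4/\pi$ at $\rho=1$. The next theorem is our first main result.

**Theorem 2.1** (Design-free efficiency bound). *Suppose that $F=\Lambda$, Assumption 2.1 holds, and the scale ratio is at most $\rho$. For each $u\in\mathcal U$ there is a real Lipschitz function $g$ with $g_u=1$ such that*

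$$
I(g\xi)\le\overline L(\rho)\,\xi'J_u\xi\quad\text{for all }\xi\in\mathbb R^{\tilde p+p}.\tag{2.4}
$$

*In particular, $\sigma_{uj}^2\le\overline L(\rho)\sigma_{uj}^{*2}$ for all $u$ and $j$.*

The extremal examples are simple. In a *grouped design*, $X$ is the vector of indicators of finitely many groups and $\beta_u$ is twice continuously differentiable. The coordinates of $D$ are independent random signs, independent of $X$, and $\theta_u\equiv0$.

**Theorem 2.2** (Sharpness). *Let $F=\Lambda$, $\rho\ge1$ and $\epsilon>0$. There is a grouped design with scale ratio at most $\rho$ such that, at $u=1/2$ and for all $\tilde p$ and $j$,*

$$
\sigma_{uj}^2\ge(1-\epsilon)\underline L(\rho)\sigma^{*2}_{uj}.
$$

For a smooth log-concave link, the tail rates

$$
\lambda_-=\lim_{z\to-\infty}\frac{f(z)}{F(z)},\qquad \lambda_+=\lim_{z\to\infty}\frac{f(z)}{1-F(z)}
$$

exist in $(0,\infty]$ by monotonicity. Let $L_F$ be the supremum of $\sigma^2_{uj}/\sigma^{*2}_{uj}$ over regular models with scale ratio one. Theorems 2.1 and 2.2 say that $L_\Lambda=4/\pi$.

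**Theorem 2.3** (No link does better). *Every smooth log-concave link has $L_F\ge4/\pi$. If either tail rate is infinite, as for the probit and complementary log-log links, then $L_F=\infty$.*

**Comment 2.1** (The origin of $\pi/4$). Take two equally likely groups with indices $t-M$ and $t+M$. As $M\to\infty$, the information becomes proportional to $\int\dot g^2\cosh t\,dt$. Among functions that equal one at zero and vanish at infinity, this is minimized by

$$
g_*(t)=\frac4\pi\arctan e^{-|t|},
$$

with value $4/\pi$. The content of Theorem 2.1 at $\rho=1$ is that this one function works for every value of the index, and hence for every design.

**Comment 2.2** (Scope). Since (2.4) holds for all $\xi$, the bound covers every linear functional of $b_u$, and so also the conditional probabilities at $u$. It does not cover functionals that involve several thresholds. Bounded covariates matter: if a covariate can range over the whole line given the others, monotonicity forces its coefficient to be constant in $u$, and more can be gained.

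## 3. Application to Confidence Bands for Many Functional Parameters

### 3.1. Regularity conditions

From now on $F=\Lambda$, and the data are $n$ independent copies of $(Y,V)$. Let $a_n=n\vee p\vee\tilde p$ and $\lambda_n=(\log a_n/n)^{1/2}$. Fix positive constants $c_1,C_1$ and sequences $s_n,\eta_n$.

**Assumption 3.1** (Model class). The class $\mathcal P_n$ consists of the distributions that satisfy (1.1) with Lipschitz $b$ and, for all $u,v\in\mathcal U$ and unit vectors $\xi$:

1. $\|V\|_\infty\le C_1$, $\ \mathrm E[(V'\xi)^2]\ge c_1$ and $\mathrm E[(V'\xi)^4]\le C_1$;
2. $\|b_u\|_0\le s_n$ and $|V'b_u|\le C_1$;
3. $c_1\le V'\dot b_u\le C_1$ and $|V'\dot b_u-V'\dot b_v|\le C_1|u-v|+\eta_n$.

**Assumption 3.2** (Growth). We have $s_n\to\infty$, $\eta_n\to0$, $s_n\lambda_n=o(\eta_n)$, $\log a_n=O(\log\tilde p)$, and $\log(s_n\wedge\tilde p)/\log\tilde p\to\kappa$.

A suitable $\eta_n$ exists exactly when $s_n^2\log a_n=o(n)$. The support of $b_u$ may change with $u$. Compared with [1], we add boundedness and a positive, nearly Lipschitz density, and we omit the approximation error. Membership in $\mathcal P_n$ does not require sparse projections.

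Our lower bound is local. A *center* is a sequence $P_n^0$, with coefficients $b^0$, that satisfies Assumption 3.1 with $(2c_1,C_1/2,s_n/2,\eta_n/2)$ in place of $(c_1,C_1,s_n,\eta_n)$. Its neighborhood $\mathcal H_n$ consists of those $P\in\mathcal P_n$ that have the same law of $V$ and satisfy

$$
|V'(b_u-b_u^0)|+|V'(\dot b_u-\dot b^0_u)|\le\eta_n,\qquad u\in\mathcal U.
$$

Let $\sigma^*_{uj}(k)$ be defined as $\sigma^*_{uj}$, but over directions $h$ in which at most $k$ coordinates are not identically zero. Finally, put

$$
\ell_n=\sqrt{2\log\tilde p}+\sqrt{2\log(s_n\wedge\tilde p)}.
$$

### 3.2. A band that pools thresholds

The following band will show that the lower bound is sharp. It depends on an integer $K\ge2$ and a constant $C_2$. Let $v_l=l/K$ for $0\le l\le K$, let $\mathcal U_n=\{i/(nK):0\le i\le nK\}$, and put $\varrho=K^{-1/4}\lambda_n$. Split the sample into parts of sizes $n_0=\lceil n/K\rceil$ and $n_1=n-n_0$. Write $\mathbb E_1$ for the average over the second part.

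**Algorithm 1.**

*Step 1.* For $u\in\mathcal U_n$, compute $\tilde b_u=(\tilde\theta_u',\tilde\beta_u')'$ on the first part, by minimizing the average logistic loss for $Y_u$ plus $C_2\lambda_n\|b\|_1$. On the second part, set

$$
\tilde r_u=\frac{Y_u-\Lambda(V'\tilde b_u)}{\Lambda'(V'\tilde b_u)},\qquad
\tilde\Omega_{ll'}=\tilde\Omega_{l'l}=\frac1{\{1-\Lambda(V'\tilde b_{v_l})\}\Lambda(V'\tilde b_{v_{l'}})}\quad(l\le l').
$$

*Step 2.* For each $(l,j)$, choose weights $\omega_i\in\mathbb R^{K+1}$ for the observations in the second part. They minimize $\mathbb E_1[\omega'\tilde\Omega\omega]$ subject to

$$
\max_i\|\omega_i\|\le\lambda_n^{-1/2},\qquad \max_{l'}\big\|\mathbb E_1[\omega_{l'}V]-1\{l'=l\}e_j\big\|_\infty\le C_2\lambda_n .
$$

Call the minimum $\hat\sigma_{lj}^2$, and set $\hat\theta_{lj}=\tilde\theta_{v_lj}+\sum_{l'}\mathbb E_1[\omega_{l'}\tilde r_{v_{l'}}]$.

*Step 3.* Put

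$$
r_1=\hat\sigma_{lj}\sqrt{2\log\tilde p/n_1}+\varrho,\qquad r_2=\hat\sigma_{lj}\sqrt{2\log(s_n\wedge\tilde p)/n_1}+\varrho.
$$

Let $\mathcal B_{lj}=[\hat\theta_{lj}-r_2,\hat\theta_{lj}+r_2]$. If $|\hat\theta_{lj}|\le r_1$, enlarge it to the smallest interval that also contains zero.

*Step 4.* For each $j$, choose scalar weights $\omega^0_i$ that minimize $\mathbb E_1[(\omega^0)^2]$ subject to $\max_i|\omega_i^0|\le\lambda_n^{-1/2}$ and $\|\mathbb E_1[\omega^0V]-e_j\|_\infty\le C_2\lambda_n$. Given $u$, let $v_l$ and $\bar u\in\mathcal U_n$ be the largest points of the two grids not exceeding $u$. Report

$$
\mathcal C_{uj}=\mathcal B_{lj}+\hat\delta_{\bar uj}+[-\varrho,\varrho],\qquad
\hat\delta_{\bar uj}=\tilde\theta_{\bar uj}-\tilde\theta_{v_lj}+\mathbb E_1[\omega^0(\tilde r_{\bar u}-\tilde r_{v_l})].
$$

If some $\tilde\Omega$ is not positive definite or a program is infeasible, report any band.

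### 3.3. Formal results

The next theorem is our second main result. It places no restriction on how the intervals are constructed.

**Theorem 3.1** (Lower bound for all bands). *Suppose that Assumption 3.2 holds, and let $P_n^0$ be a center. Let $1\le k_n\le s_n/2$ satisfy $\log k_n=o(\log\tilde p)$. For every $\epsilon\in(0,1)$, all thresholds $u_1,\dots,u_{\tilde p}$, and all data-dependent intervals $\mathcal C_j$,*

$$
\inf_{P\in\mathcal H_n}\mathrm P_P\Big(\theta_{u_jj}\in\mathcal C_j\ \text{ and }\ |\mathcal C_j|\le(1-\epsilon)\frac{\ell_n\sigma^*_{u_jj}(k_n)}{\sqrt n}\ \text{ for all }j\in[\tilde p]\Big)\to0,
$$

*where $\sigma^*_{u_jj}(k_n)$ is computed at $P_n^0$.*

Thus a band with coverage $1-\alpha$ on $\mathcal H_n$ must, under some $P\in\mathcal H_n$, exceed this length for some $j$ with probability at least $1-\alpha-o(1)$.

**Theorem 3.2** (Attainment). *Suppose that Assumption 3.2 holds. For every $\epsilon>0$ there are $K$ and $C_2$ such that the band of Algorithm 1 satisfies*

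$$
\inf_{P\in\mathcal P_n}\mathrm P_P\Big(\theta_{uj}\in\mathcal C_{uj}\ \text{ and }\ |\mathcal C_{uj}|\le(1+\epsilon)\frac{\ell_n\sigma^*_{uj}}{\sqrt n}\ \text{ for all }u\in\mathcal U,\ j\in[\tilde p]\Big)\to1 .
$$

The two theorems match whenever $\sigma^*_{uj}(k_n)/\sigma^*_{uj}\to1$ uniformly. In grouped designs this holds with $k_n=1$.

We now compare with (1.2). Fix $\alpha\in(0,1)$. Let $\mathcal N_{uj}$ be the centered Gaussian process with the covariance of

$$
\bar\psi_{uj}=\sigma_{uj}^{-1}\{Y_u-\Lambda(V'b_u)\}V'J_u^{-1}e_j,
$$

and let $c_\alpha$ be the $(1-\alpha)$ quantile of $\sup_{u,j}|\mathcal N_{uj}|$. The population length of (1.2) is

$$
w_{uj}=2c_\alpha\sigma_{uj}/\sqrt n .
$$

As in [1], let $\gamma_u^j$ minimize $\mathrm E[\Lambda'(V'b_u)(D_j-V_{-j}'\gamma)^2]$. The minimum equals $\sigma_{uj}^{-2}$. All these quantities are evaluated at the center.

**Corollary 3.1** (How far the band of [1] can be shortened). *Suppose that Assumption 3.2 holds, and fix $\rho\ge1$ and $\epsilon\in(0,1)$.*

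*(i) Let the center have scale ratio at most $\rho$, and let $k_n$ be as in Theorem 3.1. Suppose that each $\gamma_u^j$ is within Euclidean distance $o(1)$, uniformly in $u$ and $j$, of a vector with fewer than $k_n$ nonzero entries. Then the conclusion of Theorem 3.1 holds with the length bound*

$$
(1-\epsilon)\,\frac{1+\sqrt\kappa}{2\,\overline L(\rho)^{1/2}}\;w_{u_jj}.
$$

*(ii) For suitable fixed $p,c_1,C_1$, there is a grouped center satisfying the conditions of (i) with the following property. With probability tending to one uniformly on $\mathcal H_n$, the band of Algorithm 1 covers all the curves and, at $u=1/2$ and for every $j$, has length at most*

$$
(1+\epsilon)\,\frac{1+\sqrt\kappa}{2\,\underline L(\rho)^{1/2}}\;w_{uj}.
$$

*For $\rho=1$, the constants in (i) and (ii) both equal $(1+\sqrt\kappa)\sqrt\pi/4$.*

**Comment 3.1** (Relation to the class in [1]). In a grouped design, the weight $\Lambda'(V'b_u)$ under any $P\in\mathcal H_n$ depends only on $X$ and on at most $s_n$ signs. Each $\gamma_u^j$ then has $O(s_n)$ nonzero entries, so the sparsity assumption of [1] holds throughout $\mathcal H_n$. For a general design, $\mathcal H_n$ may contain distributions whose projections are not sparse, and Theorem 3.1 requires validity at those too. Theorem 3.2 shows that this requirement never forces a length above $(1+o(1))w_{uj}$.

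**Comment 3.2** (What is not settled). For $\rho>1$ we do not find the exact worst-case variance ratio; $\overline L(\rho)$ and $\underline L(\rho)$ differ by at most 3. The results on bands are first order in $\sqrt{\log\tilde p}$. In particular, Algorithm 1 is not calibrated to a level $\alpha$, and it uses the sparsity bound $s_n$.

## Appendix A. Proofs for Section 2

**Lemma A.1.** *For every $z\in\mathbb R$,*

$$
q(z):=\int_{\mathbb R}\big\{\Lambda'(z+t)\dot g_*(t)^2+2\Lambda'(z+t)^2g_*(t)^2\big\}dt\le\frac4\pi\Lambda'(z).
$$

*Proof.* Write $g_*=2\phi/\pi$, where $\phi=2\arctan e^{-|t|}\in(0,\pi/2]$. For $t>0$,

$$
\sin\phi=1/\cosh t,\qquad \dot\phi=-\sin\phi,\qquad \ddot\phi=\sin\phi\cos\phi .
$$

Use the identity $2\Lambda'^2=(\Lambda'-\Lambda''')/3$ and integrate the last term by parts twice. The derivative of $g_*^2$ jumps by $-8/\pi$ at zero, so

$$
q(z)=\frac8{3\pi}\Lambda'(z)+\frac13\int_{\mathbb R}\Lambda'(z+t)\chi(t)\,dt,
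$$

where

$$
\chi=\dot g_*^2+g_*^2-2g_*\ddot g_*=\frac4{\pi^2}\big(\sin^2\phi+\phi^2-2\phi\sin\phi\cos\phi\big)\ge\frac4{\pi^2}(\phi-\sin\phi)^2\ge0 .
$$

Since $\Lambda'(x)=1/(2+2\cosh x)$,

$$
\frac{\Lambda'(z+t)+\Lambda'(z-t)}{2\Lambda'(z)}
=\frac{1+\cosh z}{\cosh t+\cosh z}\cdot\frac{1+\cosh z\cosh t}{\cosh t+\cosh z}\le\cosh t .
$$

Indeed, the first factor is at most $1$ and the second is at most $\cosh t$. As $\chi$ is even and nonnegative, $\int\Lambda'(z+t)\chi(t)dt\le\Lambda'(z)\int\chi(t)\cosh t\,dt$. Changing variables from $t$ to $\phi$,

$$
\int_{\mathbb R}\chi(t)\cosh t\,dt=\frac8{\pi^2}\int_0^{\pi/2}\Big(1+\frac{\phi^2}{\sin^2\phi}-2\phi\cot\phi\Big)d\phi
=\frac8{\pi^2}\Big[\phi-\phi^2\cot\phi\Big]_0^{\pi/2}=\frac4\pi .
$$

The claim follows because $8/(3\pi)+4/(3\pi)=4/\pi$. ∎

### Proof of Theorem 2.1

**Step 1.** (Reduction to one path.) With $z=V'b$, we have $I(g\xi)=\mathrm E[(V'\xi)^2Q_z(g)]$. It suffices to find a nonrandom $g$ with $g_u=1$ and $Q_z(g)\le\overline L(\rho)\Lambda'(z_u)$ almost surely.

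The form (2.1) is invariant under increasing changes of the threshold scale. Use the scale $t=\int_u^v\mu$, in which $u$ becomes $0$ and $1\le\dot z\le\rho$. Extend $z$ to $\mathbb R$ with slope one, and denote its value at $t=0$ by $z^\circ$.

Let $g$ be bounded and Lipschitz on $\mathbb R$. By Cauchy–Schwarz, each boundary term of (2.1) is at most the integral of $\dot\psi^2/(\Lambda'(z)\dot z)$ over the adjacent half-line. Integrating by parts as in (2.3) therefore gives

$$
Q_z(g)\le\int_{\mathbb R}\Big\{\Lambda'(z)\frac{\dot g^2}{\dot z}+2\Lambda'(z)^2\dot zg^2\Big\}dt .\tag{A.1}
$$

**Step 2.** (The bound $4\rho^2/\pi$.) Take $g(t)=g_*(\rho t)$ and change variables to $r=z(t)-z^\circ$. Then $|r|\le\rho|t|$ and $0<dt/dr\le1$. Both $g_*$ and $|\dot g_*|$ decrease in $|t|$. Hence $g\le g_*(r)$ and $|dg/dr|\le\rho|\dot g_*(r)|$. The right side of (A.1) is thus at most $\rho^2q(z^\circ)$, and Lemma A.1 applies.

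**Step 3.** (The bound $\rho/2+3$.) Take $g(t)=e^{-\nu|t|}$ with $\nu=(1+\rho)/2$. By symmetry we may assume $z^\circ\le0$. Recall that $\Lambda'(z^\circ+r)\le e^{|r|}\Lambda'(z^\circ)$.

For $t<0$ we have $\Lambda'(z)\le\Lambda'(z^\circ)$ and $\dot z\ge1$. So the first term of (A.1) contributes at most $\Lambda'(z^\circ)\nu/2$ there.

For $t>0$, the inequality $(\dot r-1)(\rho-\dot r)\ge0$ gives $1/\dot r\le(2\nu-\dot r)/\rho$. So the first term contributes at most

$$
\Lambda'(z^\circ)\frac{\nu^2}\rho\int_0^\infty e^{r-2\nu t}(2\nu-\dot r)\,dt=\Lambda'(z^\circ)\frac{\nu^2}{\rho}.
$$

Finally, $\Lambda'(z)g^2\le\Lambda'(z^\circ)$ because $2\nu\ge\rho$. Since $\int\Lambda'(z)\dot z\,dt=1$, the second term of (A.1) is at most $2\Lambda'(z^\circ)$. The sum of the three constants is $\nu/2+\nu^2/\rho+2\le\rho/2+3$.

This proves (2.4). Taking $\xi=J_u^{-1}e_j$ gives the last claim. ∎

### Information in grouped designs

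We describe a grouped design by its random index path $Z_t=X'\beta_u$, on the scale $t=(2u-1)T\in[-T,T]$. Any smooth random path with positive speed and finitely many realizations arises in this way. Put

$$
A(t)=\mathrm E[f(Z_t)/\dot Z_t],\qquad J(t)=\mathrm E[\iota(Z_t)].
$$

Write $\sigma$ and $\sigma^*$ for $\sigma_{uj}$ and $\sigma^*_{uj}$ at $t=0$.

**Lemma A.2.** *For a smooth log-concave link and a grouped design, $\sigma^*_{uj}=\sigma^*_{uj}(1)$ and $\sigma^{-2}=J(0)$. Moreover,*

$$
\sigma^*\le J(T)^{-1/2}+\Big(\int_0^T\frac{dt}{A}\Big)^{1/2},\qquad
\sigma^*\le\max_\pm J(\pm T)^{-1/2}+\frac12\Big(\int_{-T}^T\frac{dt}A\Big)^{1/2}.
$$

*Proof.* Each $D_j$ is centered and independent of the other covariates and of $Z$. All cross terms involving $D_j$ therefore vanish in $I$ and $J_u$. This gives the first two claims, and $\sigma^*=\sup\{g(0):\mathrm E[Q_Z(g)]\le1\}$.

For such $g$, (2.2) and (2.3) give $|g(t)|\le J(t)^{-1/2}$ and $\int A\dot g^2\le1$. The first inequality follows from $g(0)=g(T)-\int_0^T\dot g$ and Cauchy–Schwarz.

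For the second, let $R_-$ and $R_+$ be the integrals of $1/A$ over $[-T,0]$ and $[0,T]$, and let $R=R_-+R_+$. Then

$$
g(0)=\frac{R_+}R\Big\{g(-T)+\int_{-T}^0\dot g\Big\}+\frac{R_-}R\Big\{g(T)-\int_0^T\dot g\Big\}.
$$

By Cauchy–Schwarz, the integrals contribute at most $(R_-R_+/R)^{1/2}\le R^{1/2}/2$. ∎

### Proof of Theorem 2.2

**Step 1.** (The constant $4/\pi$.) Let $Z_t=t\pm M$ with equal probabilities. As $M\to\infty$, both $e^MA(t)$ and $e^MJ(t)$ converge to $\cosh t$, uniformly on $[-T,T]$. Since $\int_{\mathbb R}dt/\cosh t=\pi$, Lemma A.2 gives

$$
\limsup_{M\to\infty}\frac{\sigma^*}\sigma\le(\cosh T)^{-1/2}+\frac{\sqrt\pi}2 .
$$

Now take $T$ large.

**Step 2.** (The constant $\rho/2$.) Let $\tau$ be exponential with rate $\rho/2$, and let $\varsigma$ be an independent random sign. Define

$$
r(t)=t+(\rho-1)\min(t_+,\tau),\qquad Z_t=\varsigma\{r(\varsigma t)-M\}.
$$

Then $\dot Z\in\{1,\rho\}$, and $A$ and $J$ are even. As $M\to\infty$, we have $e^MJ(0)\to1$ and $\lim e^MJ(T)\ge e^T/2$. For $t>0$, splitting on whether $\tau\le t$ gives

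$$
\lim 2e^MA(t)=e^{-t}+\mathrm E\Big[\frac{e^{r(t)}}{\dot r(t)}\Big]\ge e^{-t}+(e^{\rho t/2}-1)+\frac{e^{\rho t/2}}\rho\ge e^{\rho t/2}.
$$

The last step uses $e^{\rho t/2}/\rho\ge t\ge1-e^{-t}$. The convergence is uniform on $(0,T]$. Hence the second bound of Lemma A.2, multiplied by $J(0)^{1/2}$, has upper limit at most $(2e^{-T})^{1/2}+(2/\rho)^{1/2}$. Fix $T$ large and then $M$ large.

To obtain a grouped design, round $\tau\wedge T$ to a fine finite grid and smooth the jumps of $\dot r$, keeping $\dot r\in[1,\rho]$. As the approximation is refined, $J$ converges uniformly, and $A$ converges in $L^1$ while staying bounded away from zero. The bound therefore changes by an arbitrarily small amount. ∎

### Proof of Theorem 2.3

**Step 1.** (Finite tail rates.) Write $a=\lambda_-$ and $b=\lambda_+$. Choose $M,M'\to\infty$ with $F(-M)=1-F(M')$. Locally uniformly in $t$,

$$
\frac{(f,\iota)(t-M)}{F(-M)}\to(a,a^2)e^{at},\qquad \frac{(f,\iota)(t+M')}{F(-M)}\to(b,b^2)e^{-bt}.
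$$

Let $Z_t$ equal $t-M$ or $t+M'$, with probabilities in the ratio $b^3:a^3$. Then

$$
\frac{J(t)}{J(0)}\to\frac{be^{at}+ae^{-bt}}{a+b},\qquad \frac{A(t)}{J(0)}\to\frac{(b/a)e^{at}+(a/b)e^{-bt}}{a+b}.
$$

The first limit tends to infinity as $t\to\pm\infty$. Put $x=|a-b|/(a+b)<1$. By Euler's beta integral, the reciprocal of the second limit integrates over $\mathbb R$ to

$$
\Big(\frac{1-x}{1+x}\Big)^x\frac\pi{\cos(\pi x/2)} .
$$

This is at most $\pi$. Indeed, the product formula for the cosine and the convexity of $\operatorname{artanh}$ on $[0,1)$ give

$$
\cos\frac{\pi x}2\ge(1-x^2)\Big\{1-\Big(\frac{\pi^2}8-1\Big)x^2\Big\}\ge\frac{1-x^2}{1+x^2}=e^{-2\operatorname{artanh}(x^2)}\ge e^{-2x\operatorname{artanh}x}=\Big(\frac{1-x}{1+x}\Big)^x .
$$

Lemma A.2 with $T\to\infty$ now yields $L_F\ge4/\pi$.

**Step 2.** (An infinite tail rate.) By reflection, assume $\lambda_-=\infty$. Fix $T>0$. We claim that $\iota(T-M)/\iota(-M)\to\infty$ along some sequence $M\to\infty$.

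Otherwise, iteration gives $\iota(z)\ge ce^{Cz}$ for $z\le0$, with some $c,C>0$. Since $(\sqrt F)'=\{\iota(1-F)\}^{1/2}/2$, it follows that $F(z)\ge c'e^{Cz}$ for $z\le0$. This contradicts $f/F\to\infty$.

Let $Z_t=t$ with probability $w=\iota(-M)/\{1+\iota(-M)\}$, and let $Z_t=t-M$ otherwise. Then $J(0)/w=\iota(0)+1$, $J(T)/w\to\infty$ and $A(t)/w\ge f(t)$. The first bound of Lemma A.2 gives

$$
\limsup\frac{\sigma^{*2}}{\sigma^2}\le\{\iota(0)+1\}\int_0^T\frac{dt}{f(t)} .
$$

Let $T\to0$. ∎

## Appendix B. Proofs for Section 3

In this appendix, $c$ and $C$ are positive constants that depend only on $c_1$ and $C_1$, while $c_K$ and $C_K$ may also depend on $K$. All $o(\cdot)$ terms are uniform over the distributions, thresholds and coordinates considered. We write $s=s_n$.

By (2.3) and Assumption 3.1,

$$
I(h)=\int_0^1(\dot h'A_v\dot h+h'\Gamma_vh)\,dv+h_0'R_0h_0+h_1'R_1h_1,\tag{B.1}
$$

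where all four matrices have eigenvalues in $[c,C]$. Hence

$$
c\Big(\sup_v\|h_v\|^2+\int\|\dot h\|^2\Big)\le I(h)\le C\Big(\sup_v\|h_v\|^2+\int\|\dot h\|^2\Big).\tag{B.2}
$$

It follows that $c\le\sigma^*_{uj}(k)\le C$ and $|\sigma^*_{uj}-\sigma^*_{vj}|\le C|u-v|^{1/2}$. Comparing the positive terms of (2.3) also gives

$$
I_P(h)=\{1+O(\eta_n)\}I_{P_n^0}(h)\qquad\text{for all }h\text{ and }P\in\mathcal H_n .\tag{B.3}
$$

With $z=V'b$ and $H=V'h$, the score of the direction $h$ at $Y=v\in(0,1]$ is

$$
S_h=\dot H_v/\dot z_v+\{1-2\Lambda(z_v)\}H_v .
$$

It equals $\{1-\Lambda(z_0)\}H_0$ when $Y\le0$, and $-\Lambda(z_1)H_1$ when $Y>1$. We have $\mathrm E[S_h^2]=I(h)$.

### Proof of Theorem 3.1

Write $k=k_n$ and $\varsigma_j=\sigma^*_{u_jj}(k)$.

**Step 1.** (Directions.) For each $j$, take $h^j$ attaining $\varsigma_j$, with $I(h^j)=1$. Let $\mathcal T_j\ni j$ be its support, so $|\mathcal T_j|\le k$. By (B.2), a maximizer exists in the Sobolev space $H^1$. Restrict the matrices in (B.1) to $\mathcal T_j$. The first-order condition is

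$$
A_v\dot h^j_v=1\{v<u_j\}\,e_j/\varsigma_j-\int_v^1\Gamma h^j-R_1h^j_1 .
$$

Thus $\|h_v^j\|+\|\dot h_v^j\|\le C$, and so $|V'h^j_v|+|V'\dot h^j_v|\le C\sqrt k$.

Join distinct $j,l\in[\tilde p]$ by an edge if $l\in\mathcal T_j$ or $j\in\mathcal T_l$. This graph has average degree at most $2(k-1)$. By Turán's theorem, it has an independent set $\mathcal M$ of size $N=\lceil\tilde p/(2k)\rceil$. Put $m=\min\{\lfloor s/(2k)\rfloor,\lfloor N/2\rfloor\}$. Since $\log k=o(\log\tilde p)$,

$$
\sqrt{2\log N}+\sqrt{2\log m}=(1+o(1))\ell_n .
$$

Passing to subsequences, we may assume that either $m\to\infty$ or $m$ is bounded. Let $\delta=\epsilon/2$ and $t_1=(1-\delta)\sqrt{2\log N}$. Let $t_2=(1-\delta)\sqrt{2\log m}$ in the first case and $t_2=0$ in the second. In both cases, $t_1+t_2>(1-\epsilon)\ell_n$ for large $n$.

**Step 2.** (Alternatives.) Put $\tau=(t_1+t_2)/\sqrt n$. For $x\in[0,1]^{\mathcal M}$ with at most $m$ nonzero entries, let $P_x$ have coefficients

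$$
b^0+\tau\sum_{j\in\mathcal M}x_jh^j .
$$

Keep the law of $V$ and the two conditional tail laws of $Y$ unchanged. The coefficients are $s$-sparse. The index and its derivative change by at most $C\tau m\sqrt k\le Cs\lambda_n=o(\eta_n)$. Hence $P_x\in\mathcal H_n$ for large $n$. Since $\mathcal M$ is independent,

$$
\theta_{u_jj}(P_x)=\theta^0_{u_jj}+\tau x_j\varsigma_j,\qquad j\in\mathcal M .\tag{B.4}
$$

Let $P$ and $P'$ be two such laws whose coefficients differ by $\pm th^j/\sqrt n$, with $0<t\le t_1+t_2$. Put $\zeta=dP'/dP-1$. Then $\sup|\zeta|\le C\lambda_n\sqrt k\to0$ and $\mathrm E_P\zeta=0$. A Taylor expansion of the density shows that $\zeta=\pm tS_{h^j}/\sqrt n$, up to an error of $L^2(P)$ norm $o(t/\sqrt n)$. By (B.3), $\mathrm E_P\zeta^2=(1+o(1))t^2/n$.

Consequently, under $P$ the sample log-likelihood ratio $-\sum_i\log(1+\zeta_i)$ has mean $(1+o(1))t^2/2$ and variance $O(t^2)$. Suppose that $t=(1-\delta)\sqrt{2\log R}$ with $R\to\infty$. By Chebyshev's inequality, the log-likelihood ratio exceeds $(1-\delta)\log R$ with probability $o(1)$. So every event $\mathcal E$ satisfies

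$$
\mathrm P_P(\mathcal E)\le R^{1-\delta}\,\mathrm P_{P'}(\mathcal E)+o(1).\tag{B.5}
$$

**Step 3.** (Counting.) For $B\subset\mathcal M$ with $|B|\le m$, write $P_B$ for $P_x$ with $x=1_B$. Let $\mathcal E_{B,j}$ be the event that $j$ is the only index $l\in\mathcal M$ for which $\mathcal C_l$ misses $\theta_{u_ll}(P_B)$. For fixed $B$, these events are disjoint.

Choose $(B,j)$ uniformly among pairs with $|B|=m-1$ and $j\in\mathcal M\setminus B$, and let $B^+=B\cup\{j\}$. Let $P_{B,j}$ be the intermediate law with

$$
x=1_B+\frac{t_1}{t_1+t_2}e_j .
$$

Let $\mathcal G$ be the event in the theorem when $P_{B,j}$ is true. By (B.4), the targets with index $l\in\mathcal M\setminus\{j\}$ are the same under $P_B$, $P_{B,j}$ and $P_{B^+}$. On $\mathcal G$ they are all covered. Also on $\mathcal G$, we have $|\mathcal C_j|<\tau\varsigma_j$, so $\mathcal C_j$ cannot contain both $\theta_{u_jj}(P_B)$ and $\theta_{u_jj}(P_{B^+})$. Therefore

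$$
\mathcal G\subset\mathcal E_{B,j}\cup\mathcal E_{B^+,j}.
$$

Given $B$, the index $j$ is uniform on $N-m+1\ge N/2$ values. By (B.5) and disjointness, the average of $\mathrm P_{P_{B,j}}(\mathcal E_{B,j})$ is at most $2N^{-\delta}+o(1)$.

Given $B^+$, the index $j$ is uniform on $m$ values. If $m\to\infty$, the same argument bounds the average of $\mathrm P_{P_{B,j}}(\mathcal E_{B^+,j})$ by $m^{-\delta}+o(1)$. If $m$ is bounded, then $P_{B,j}=P_{B^+}$ and $\mathcal G\cap\mathcal E_{B^+,j}$ is empty.

In both cases the average of $\mathrm P_{P_{B,j}}(\mathcal G)$ tends to zero, and so does the infimum. ∎

### Proof of Theorem 3.2

Fix $K$. Take $C_2$ sufficiently large in terms of $K,c_1,C_1$. The bounds on random quantities below hold simultaneously, with probability tending to one uniformly on $\mathcal P_n$.

**Step 1.** (Discretization.) Let $\Omega(V)$ be $\tilde\Omega$ evaluated at the true coefficients. It is the conditional covariance matrix of $(Y_{v_l}/\Lambda'(z_{v_l}))_l$. The grid divides the line into $K+2$ cells, each of conditional probability at least $c/K$. So the eigenvalues of $\Omega$ lie in $[c_K,C_K]$.

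For $\mathbf h=(h_{v_l})_l$ and $\mathbf H=(V'h_{v_l})_l$, the information in the grouped response is

$$
I_K(\mathbf h)=\mathrm E[\mathbf H'\Omega^{-1}\mathbf H].
$$

Extend $\mathbf h$ linearly to $\mathcal U$. The grouped score is the conditional mean of $S_h$ given $V$ and the cell. On the two outer cells $S_h$ is constant. On the inner cell starting at $v_l$, its oscillation is at most $C(K^{-1}+\eta_n)(|\dot H|+|H_{v_l}|)$. By (B.2),

$$
I(h)-I_K(\mathbf h)\le C(K^{-1}+\eta_n)^2I(h).
$$

Hence, for large $K$ and $n$,

$$
\sigma_{K,lj}:=\sup\{h_{v_lj}:I_K(\mathbf h)\le1\}\le(1+C/K)\,\sigma^*_{v_lj}.\tag{B.6}
$$

**Step 2.** (Initial estimators.) Put $\Delta_u=\tilde b_u-b_u$. We claim that, for all $u\in\mathcal U_n$,

$$
\|\Delta_u\|_1\le C_Ks\lambda_n,\qquad \|\Delta_u\|\le C_K\sqrt s\lambda_n,\qquad \mathbb E_1[(V'\Delta_u)^4]\le C_Ks^2\lambda_n^4 .\tag{B.7}
$$

The first two bounds follow from the usual argument [13], which we recall. By Hoeffding's inequality, the gradient of the loss at $b_u$ has sup norm at most $C_2\lambda_n/2$. Likewise, the Gram matrix of the first part is within $C_K\lambda_n$ of $\mathrm E[VV']$ entrywise. The gradient bound gives $\|\Delta_u\|_1\le4\sqrt s\|\Delta_u\|$.

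Let $\bar\Delta=\Delta_u/\max(1,\|\Delta_u\|_1)$. By convexity, the penalized loss at $b_u+\bar\Delta$ is no larger than at $b_u$. The index is bounded on the segment between these points, so

$$
c(c_1-C_Ks\lambda_n)\|\bar\Delta\|^2\le\tfrac32C_2\lambda_n\|\bar\Delta\|_1\le6C_2\lambda_n\sqrt s\|\bar\Delta\| .
$$

As $s\lambda_n\to0$, this gives the first two bounds for $\bar\Delta$ and shows that $\bar\Delta=\Delta_u$.

For the third bound, condition on the first part of the sample. The summands have mean at most $C_Ks^2\lambda_n^4$ and are bounded by $C_K(s\lambda_n)^4$. Bernstein's inequality applies, since $s^2\lambda_n^2\to0$.

By (B.7), $|V'\Delta_u|=o(1)$ and $\|\tilde\Omega-\Omega\|=o(1)$.

**Step 3.** (Weights.) Let $\mathbf h$ maximize $2h_{v_lj}-I_K(\mathbf h)$, and put $\omega^*=\Omega^{-1}\mathbf H$. Then $\|\mathbf h\|\le C_K$ and

$$
\mathrm E[\omega^*_{l'}V]=1\{l'=l\}e_j,\qquad \mathrm E[\omega^{*\prime}\Omega\omega^*]=\sigma_{K,lj}^2,\qquad \mathrm E\|\omega^*\|^4\le C_K .
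$$

Replace $\omega^*$ by zero where $\|\omega^*\|>\lambda_n^{-1/2}$. This changes the first expectation by at most $C_K\lambda_n^{3/2}$ in sup norm and does not increase the second. By Bernstein's inequality and a union bound, the corresponding sample averages are within $C_K\lambda_n$ of their expectations, with $C_K$ not depending on $C_2$.

The truncated weights are therefore feasible, and

$$
\hat\sigma_{lj}\le\sigma_{K,lj}+o(1),\qquad \mathbb E_1\|\omega\|^2\le C_K.
$$

The same argument applied to $V'\mathrm E[VV']^{-1}e_j$ shows that the program in Step 4 of the algorithm is feasible, with $\mathbb E_1[(\omega^0)^2]\le1/c_1+o(1)$.

**Step 4.** (Errors.) Condition on the first part of the sample and on all covariates. The weights are then fixed, and

$$
\mathrm E[\tilde r_u\mid V]=-V'\Delta_u+O\big((V'\Delta_u)^2\big).
$$

By the constraints, (B.7) and Cauchy–Schwarz, the conditional bias of $\hat\theta_{lj}$ is at most $C_Ks\lambda_n^2=o(\lambda_n)$. The same holds for $\hat\delta_{\bar uj}$ as an estimator of $\theta_{\bar uj}-\theta_{v_lj}$.

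The conditional variance of $\hat\theta_{lj}$ is $(1+o(1))\hat\sigma^2_{lj}/n_1$, and its summands are bounded by $C_K\lambda_n^{-1/2}$. For $x\le4\log a_n$, Bernstein's inequality gives

$$
|\hat\theta_{lj}-\theta_{v_lj}|\le\hat\sigma_{lj}\sqrt{2x/n_1}+o(\lambda_n)
$$

with conditional probability at least $1-2e^{-x}$. We use this twice:

- with $x=\log\tilde p+\log\log\tilde p$, for all $(l,j)$;
- with $x=\log(s\wedge\tilde p)+\log\log\tilde p$, for the at most $(K+1)(s\wedge\tilde p)$ pairs with $\theta_{v_lj}\ne0$.

Thus all errors are at most $r_1$, and the errors for nonzero coefficients are at most $r_2$. Whether or not $\theta_{v_lj}$ is zero, it lies in $\mathcal B_{lj}$. Also, $|\mathcal B_{lj}|\le r_1+r_2$.

Since $\mathrm P(v_l<Y\le\bar u\mid V)\le C/K$, the conditional variance of $\tilde r_{\bar u}-\tilde r_{v_l}$ is at most $C/K+o(1)$. Bernstein's inequality with $x=4\log a_n$ gives, for all $\bar u$ and $j$,

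$$
|\hat\delta_{\bar uj}-(\theta_{\bar uj}-\theta_{v_lj})|\le CK^{-1/2}\lambda_n+o(\lambda_n).
$$

Moreover, $|\theta_{uj}-\theta_{\bar uj}|\le C/n$. For large $K$ and $n$ these two errors sum to less than $\varrho$, so the band covers all the curves.

**Step 5.** (Length.) The length of $\mathcal C_{uj}$ is at most $\hat\sigma_{lj}\ell_n/\sqrt{n_1}+4K^{-1/4}\lambda_n$. By (B.6), Step 3 and the continuity of $\sigma^*_{uj}$ in $u$, we have $\hat\sigma_{lj}\le(1+CK^{-1/2})\sigma^*_{uj}$ for large $n$. Finally, $\sigma^*_{uj}\ge c$ and $\lambda_n=O(\ell_n/\sqrt n)$ by Assumption 3.2. Taking $K$ large completes the proof. ∎

### Proof of Corollary 3.1

**Step 1.** We show that $c_\alpha=(1+o(1))\sqrt{2\log\tilde p}$. Assumption 3.1 gives $\|J_u-J_v\|\le C|u-v|$, and hence $\mathrm E(\mathcal N_{uj}-\mathcal N_{vj})^2\le C|u-v|$. By Dudley's bound, $\mathrm E\sup_u|\mathcal N_{uj}|\le C$. Borell's inequality and a union bound over $j$ give

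$$
c_\alpha\le C+\sqrt{2\log(2\tilde p/\alpha)}.
$$

For the reverse bound, fix $u$ and $\delta\in(0,1)$. The correlation matrix of $(\mathcal N_{uj})_j$ has bounded operator norm, so each row has at most $C/\delta^2$ entries above $\delta$. Hence some $c\delta^2\tilde p$ coordinates have pairwise correlations at most $\delta$. Slepian's inequality gives $c_\alpha\ge(\sqrt{1-\delta}-o(1))\sqrt{2\log\tilde p}$.

Consequently,

$$
\frac{\ell_n\sigma_{uj}}{\sqrt n}=(1+o(1))\frac{1+\sqrt\kappa}2\,w_{uj}.\tag{B.8}
$$

**Step 2.** For (i), let $\xi$ have $j$th entry one, and let its remaining entries be minus the sparse approximation to $\gamma_u^j$. Then $\|\xi\|_0\le k_n$ and $\xi'J_u\xi=\sigma_{uj}^{-2}+o(1)$. The direction $g\xi$ of Theorem 2.1 has the same support as $\xi$. So (2.4) gives

$$
\sigma^*_{uj}(k_n)\ge(1-o(1))\,\sigma_{uj}/\overline L(\rho)^{1/2}.
$$

Apply Theorem 3.1 with $\epsilon/2$, and use (B.8).

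**Step 3.** For (ii), take the design of Theorem 2.2 with a sufficiently small tolerance. Its groups and coefficients do not depend on $n$, and $\mathrm E(D'\xi)^4\le3\|\xi\|^4$. It is therefore a center for suitable $c_1,C_1$ and large $n$. It has $\gamma_u^j=0$, so the conditions of (i) hold with $k_n=1$. By (B.3), $\sigma^*_{uj}$ changes only by a factor $1+o(1)$ over $\mathcal H_n$. The claim follows from Theorem 3.2 and (B.8). ∎
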